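# AVERAGED AND LAST-EXIT TIME-OPTIMAL CONTROL OF CROWDS WITH SHORT-RANGE CONGESTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the evacuation of a bounded domain of $\mathbb R^d$, $d\ge2$, by centrally controlled hard-core agents whose admissible velocities depend on their close neighbours. The interaction rule has finite range, is monotone in the set of neighbours, is stable under dilations, and allows small velocities away from contact. It need not be convex or continuous in the neighbours. We assume a mild geometric condition and initial distances exceeding the core diameter by a fixed factor. We prove that, as the agents become small and numerous, the problem converges to the control of a continuity equation under a convex density–flux constraint, given by a cell problem. The constraint is computed for nearest-neighbour speed laws in the plane. In the limit problem, every minimizer of the averaged exit time also minimizes the last exit time and the mass remaining at each instant. A single sequence of microscopic strategies is asymptotically optimal for all these criteria.

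**Mathematics Subject Classification.** 34A60, 49J45, 49N80, 76A30.

**Keywords and phrases.** Time-optimal control, evacuation, multi-agent systems, differential inclusions, fundamental diagram, earliest arrival flows.

## 1. Introduction

The design of buildings, stations and stadiums raises the problem of steering a crowd to the exits as fast as possible. Its mathematical formulation requires two choices. The crowd can be described through individuals or through a density (see [9]), and the performance can be measured by the exit time of the last agent, by the average of the exit times, or by the number of agents still inside at a deadline.

In [7], Cavagnari, Marigonda and Piccoli recall the last-exit problem as a motivation and develop a theory of the averaged criterion, with trajectories in the space of positive measures. Their agents obey $\dot\gamma\in F(\gamma)$ and do not interact. The value is then $\int T\,d\mu_0$, where $T$ is the classical minimum time function, and the criteria are compatible because each agent can follow its own optimal path. With congestion, agents compete for space. One then has to find the correct macroscopic dynamics, and to decide whether the averaged problem still solves the evacuation problem.

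Limits of multi-agent control problems are well understood for mean-field interactions, see [6, 14], and [5] for diffusing agents absorbed at a boundary. A pedestrian, however, reacts to a few close neighbours, whose arrangement is not determined by the macroscopic density. In dimension one the agents are ordered, and limits of this kind are known for follow-the-leader models [4, 11] and for control with distance constraints [8]. In higher dimension the relation between density and flux, called the *fundamental diagram*, is usually postulated, as in [3, 12, 18]. The difficulty of relating microscopic and macroscopic congestion is discussed in [21]. A cell formula for transport on periodic graphs is obtained in [16], where mass is divisible and the microscopic cost is already convex.

As for the criteria, Gale [15] proved that on a network there are flows which are maximal for all deadlines at once. Jarvis and Ratliff [19] related these flows to the averaged and last-exit objectives.

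In this paper we consider agents of diameter $\varepsilon$ and mass $\varepsilon^d$ in dimension $d\ge2$, which are removed on reaching a target $S$ and obey

$$\dot\gamma_i\in F\Big(\gamma_i,\Big\{\frac{\gamma_j-\gamma_i}{\varepsilon}:j\ne i\Big\}\Big).\tag{1.1}$$

We assume that the rule has finite range, that additional neighbours never help, and that a slight dilation of a configuration preserves its velocities up to a slight loss and makes all small velocities available. The domain and the target must admit a common inward-pointing field (Definition 2.2). The initial distances must be at least $\lambda_0\varepsilon$ for a fixed $\lambda_0>1$. Under these assumptions we show that the limit dynamics is

$$\partial_t\rho+\operatorname{div}m=-\nu,\qquad(\rho,m)\in K(x),\tag{1.2}$$

where $\nu\ge0$ is a sink on $S$. The set $K(x)$ is defined through finite groups of agents which can travel together forever, and it is always convex (Theorem 3.8). For planar agents whose speed is limited by the distance to the nearest neighbour, it is given by the concave envelope of the flux law (Corollary 3.9).

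We then prove that every minimizer of the averaged time for (1.2) is optimal for every deadline and for the last exit (Theorem 4.4). Our main result, Theorem 5.1, states that the three microscopic values converge and are asymptotically attained by one sequence of strategies. This includes the exit time of the very last agent, which weak convergence alone does not control. For a fixed number of agents, simultaneous optimality can fail (Remark 3.4). To our knowledge, no such limit was available for $d\ge2$ when the admissible velocities depend on the individual neighbours.

The main obstacle is that an efficient microscopic motion may mix many velocities, so that its pieces cannot be glued together. We overcome it by concatenating randomly shifted copies of the motion, after which almost all agents travel at the mean velocity (Proposition 3.7). Several other ingredients have precedents. The rearrangement of agents relies on permutation routing [1], in the spirit of the motion planning of [10]. Convexity comes from a lamination into lanes. The level-set argument of Section 4 follows the continuous max-flow min-cut theory of [23], whose consequences for nested cuts appear in [17]. All our results concern centralized control, and we obtain no rate of convergence.

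Section 2 fixes the notation and the assumptions. Section 3 describes the microscopic problem and constructs $K$. Section 4 solves the macroscopic problem, and Section 5 treats the limit. Appendix A contains the technical lemmas and the construction of the strategies.

## 2. Preliminaries and notation

Throughout, $d\ge2$. We write $B_r$ for the open ball of radius $r$ centred at $0$, $\chi_A$ for the characteristic function of $A$, and $\sharp$ for the push-forward. The grid of cubes $r(z+[0,1)^d)$, $z\in\mathbb Z^d$, is denoted by $\mathcal Q_r$. Absolutely continuous measures are identified with their densities.

A family of points is *$s$-separated* if its mutual distances are at least $s$. A family of curves is $s$-separated if it is so at each time. If $N(\ell)$ is the largest cardinality of a 1-separated subset of $[0,\ell]^d$, we set

$$\Delta:=\lim_{\ell\to\infty}N(\ell)/\ell^d\ge1 .$$

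This is the number density of an optimal sphere packing. For $d=2$ it equals $2/\sqrt3$.

**Proposition 2.1** (Known results).

1. *(Superposition principle.) A narrowly continuous curve of probability measures solving the continuity equation with a bounded Borel velocity field is the family of time marginals of a probability measure on the integral curves of the field.*
2. *(Routing.) In a Cartesian product of $d+1$ paths with at most $n$ vertices each, every permutation of the vertices is a composition of at most $C(d)n$ permutations, each of which swaps the endpoints of some disjoint edges.*
3. *(Minkowski arrangements.) Consider discs in the plane with radii between two positive constants, none of which contains the centre of another in its interior. Their density, counted with multiplicity, is at most $2\pi/\sqrt3$.*
4. *(Minimax.) Let $Z$ be a compact convex subset of a topological vector space and $Y$ a normed space. If $\mathcal L:Z\times Y\to\mathbb R$ is affine and continuous in each variable, then $\min_Z\sup_Y\mathcal L=\sup_Y\min_Z\mathcal L$.*

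*Proof.* See, respectively, Theorem 8.2.1 in [2]; [1]; [13] and also [20]; and [22]. □

Let $\mathscr N$ be the collection of finite sets $\omega\subseteq\mathbb R^d\setminus\{0\}$ such that $\omega\cup\{0\}$ is 1-separated. The set $\omega$ lists the positions of the other agents, seen from a given one, in units of $\varepsilon$.

**Definition 2.2** (Standing Assumptions). We are given a set-valued map $F:\mathbb R^d\times\mathscr N\rightrightarrows\mathbb R^d$, a bounded connected open set $\Omega$, and a nonempty closed target $S\subseteq\overline\Omega$. The following properties are assumed in all statements.

- $(F_0)$ $F(x):=F(x,\emptyset)$ is a compact convex subset of $\overline B_1$.
- $(F_1)$ There is $R\ge1$ such that $F(x,\omega)=F(x,\omega\cap B_R)$.
- $(F_2)$ If $\omega\subseteq\omega'$, then $F(x,\omega')\subseteq F(x,\omega)$.
- $(F_3)$ For every $\lambda>1$ there is $c_\lambda>0$ such that, for all $\omega\in\mathscr N$ and $|x-y|\le c_\lambda$,
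$$\lambda^{-1}F(x,\omega)\cup\overline B_{c_\lambda}\subseteq F(y,\lambda\omega).$$
- $(G)$ There is a smooth compactly supported vector field whose flow satisfies $\Psi_s(\overline\Omega)\subseteq\Omega$ and $\Psi_s(S)\subseteq\operatorname{int}S$ for all $s>0$.

The set $\overline\Omega$ is the region available to the centres of the agents, and we put $D:=\Omega\setminus S$. Condition $(G)$ holds, for instance, if $\Omega$ is Lipschitz and $S\subseteq\Omega$ is the closure of a Lipschitz open set. It implies that $\partial S$ is Lebesgue negligible, since the sets $\Psi_s(\partial S)$, $s>0$, are pairwise disjoint. The same holds for $\partial\Omega$.

By $(F_3)$, the map $x\mapsto F(x)$ is Hausdorff continuous and its values contain $\overline B_{c_2}$. The *classical minimum time* $T(x)$ is the least time needed to reach $S$ from $x$ along solutions of $\dot\gamma\in F(\gamma)$ lying in $\overline\Omega$. It is finite and continuous on $\overline\Omega$ (Lemma A.2).

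**Example 2.3.** Let $V\subseteq\overline B_1$ be a compact convex neighbourhood of $0$. Let $s:V\to[1,R]$ be nondecreasing along rays, with $s(v)\to1$ as $v\to0$. The following rules satisfy $(F_0)$–$(F_3)$.

(a) *Spacing laws:* $F(x,\omega)=\{v\in V:|z|\ge s(v)\text{ for all }z\in\omega\}$.

(b) *Headway laws*, as in [24]: the condition $|z|\ge s(v)$ is imposed only on those $z$ with $z\cdot v>0$ whose distance from the line $\mathbb Rv$ is less than 1.

(c) *Sensory regions:* the speed in the unit direction $e$ is at most $g\big(\sum_{z\in\omega}k(z,e)\big)$. Here $g>0$ is nonincreasing with $g(0)=1$, and $k\ge0$ is bounded, nonincreasing along rays in $z$, and zero for $|z|\ge R$.

## 3. A time-optimal control problem with congestion

**Definition 3.1** (Motions). An *$\varepsilon$-motion* is a finite $\varepsilon$-separated family of Lipschitz curves satisfying (1.1) for a.e. time. An *$\varepsilon$-motion frozen at $x$* is defined in the same way, with the first argument of $F$ replaced by $x$.

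**Remark 3.2.** Three operations will be used repeatedly.

- By $(F_2)$, agents can be deleted from a motion at any time.
- By $(F_1)$, the union of motions staying at distance at least $R\varepsilon$ from each other is a motion.
- By $(F_3)$, the *dilated* curves $\lambda\gamma_i(t/\lambda^2)$ are $\lambda\varepsilon$-separated and still satisfy the inclusion, provided that the first argument of $F$ is within $c_\lambda$ of the one used for $\gamma_i$.

**Definition 3.3** (Evacuation plans). Let $X\subseteq\overline\Omega\setminus S$ be finite and $\varepsilon$-separated. A *plan* is a family of Lipschitz curves $\gamma_i$ in $\overline\Omega$, one from each point of $X$, each defined up to its first hitting time $T_i\le+\infty$ of $S$. We require that the agents with $T_i>t$ are $\varepsilon$-separated for every $t$ and satisfy (1.1) among themselves for a.e. $t$. We set

$$\mu^\varepsilon_t:=\varepsilon^d\sum_{T_i>t}\delta_{\gamma_i(t)}$$

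and, taking infima over all plans,

$$\tau_\varepsilon:=\inf\,\varepsilon^d\sum_iT_i,\qquad\Theta_\varepsilon:=\inf\,\max_iT_i,\qquad E_\varepsilon(t):=\inf\,\mu^\varepsilon_t(\mathbb R^d).$$

Since $\varepsilon^d\sum_iT_i=\int_0^\infty\mu_t^\varepsilon(\mathbb R^d)\,dt$ is the total time spent by the crowd, $\tau_\varepsilon$ is the counterpart of the averaged cost of [7].

**Remark 3.4.** For fixed $\varepsilon$ these criteria may conflict. Take $\varepsilon=1$, $\Omega=(-9,9)^2$ and $S=\overline\Omega\cap\{x_1\le0\}$. Let $F(x,\omega)=\overline B_{1/10}$ if $\omega$ meets $(-10,0)\times(-\frac12,\frac12)$, and $F(x,\omega)=\overline B_1$ otherwise. Place two agents at $(1,0)$ and $(3,0)$. The first can exit by time 1 only by walking straight, and then the second cannot exit before time $3.9$. If the first begins by stepping aside by $\frac12$, both can be out by time $3.5$.

### 3.1. The effective fundamental diagram

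**Definition 3.5** (Convoys). A *convoy* at $x$, with velocity $v$ and width $\ell\ge0$, is a 1-motion $\{\xi_i\}_{i=1}^N$ on $[0,+\infty)$, frozen at $x$, such that the functions $\xi_i(t)-tv$ are bounded and, at each time, all the agents lie in a translate of $[0,\ell]^d$. Its *density* is $N/(\ell+R)^d$. We define

$$K(x):=\overline{\{\rho(1,v):\text{there is a convoy at $x$ with density $\rho$ and velocity $v$}\}}\subseteq\mathbb R^{1+d}.$$

The density of a convoy can be lowered at will by increasing $\ell$. The *$\varepsilon$-array* of a convoy is the family of curves

$$\varepsilon\big(\xi_i(t/\varepsilon)+(\ell+R)z\big),\qquad 1\le i\le N,\ z\in\mathbb Z^d .$$

Its finite subfamilies are $\varepsilon$-motions frozen at $x$. Its curves satisfy $\gamma(t)=\gamma(0)+tv+O(\varepsilon)$, and its empirical measure tends to the constant $\rho$ as $\varepsilon\to0$.

For $J=(\rho,m)$ and $\lambda>1$ we write $J_\lambda:=(\lambda^{-d}\rho,\lambda^{-d-1}m)$.

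**Lemma 3.6** (Basic properties).

1. *If $(\rho,m)\in K(x)$, then $0\le\rho\le\Delta$, $m\in\rho F(x)$, and $K(x)$ contains the segment from $0$ to $(\rho,m)$.*
2. *We have $\rho(1,v)\in K(x)$ if $0\le\rho\le R^{-d}$ and $v\in F(x)$, and also if $0\le\rho\le\lambda^{-d}\Delta$ and $|v|\le c_\lambda$.*
3. *If $J\in K(x)$ and $|x-y|\le c_\lambda$, then $J_\lambda\in K(y)$. In particular, $K$ is Hausdorff continuous.*

*Proof.* For (1), a 1-array is 1-separated, and $v$ is a limit of averages of elements of $F(x)$. For (2), translate rigidly a single agent, or a largest $\lambda$-separated subset of a large cube. For (3), dilate the convoy. □

The next result shows that convoys account for all microscopic motions.

**Proposition 3.7** (Uniform streams). *Let $\varepsilon\to0$ along a sequence, and for each $\varepsilon$ let $\{\gamma_i\}$ be a finite $\varepsilon$-separated family of Lipschitz curves on $[0,1]$. Assume that (1.1) holds with the first argument of $F$ replaced by points tending uniformly to $x$. If, for a constant $J\in\mathbb R^{1+d}$,*

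$$\varepsilon^d\sum_i\int_0^1\psi(t,\gamma_i)\,(1,\dot\gamma_i)\,dt\longrightarrow J\int_0^1\!\!\int_{\mathbb R^d}\psi\qquad\text{for all }\psi\in C_c([0,1]\times\mathbb R^d),\tag{3.1}$$

*then $J\in K(x)$.*

*Proof.* Speeds are at most 1, so either $J=0$ or $J=\rho(1,v)$ with $\rho>0$ and $|v|\le1$. We consider the second case. Dilating the curves replaces $J$ by $J_\lambda$, and $K(x)$ is closed. We may therefore assume that the families are $\varepsilon$-motions frozen at $x$ and are $\lambda\varepsilon$-separated for some $\lambda>1$. In this proof, $C$ depends only on $d$.

Since the curves are 1-Lipschitz, (3.1) implies that the empirical measures at times 0 and 1 converge locally weakly to $\rho$. Put $\zeta_i:=\gamma_i(1)-\gamma_i(0)-v$, so that $|\zeta_i|\le2$. For every cube $B$ of side $A\ge1$ we have

$$\limsup_{\varepsilon\to0}\Big|\varepsilon^d\sum_{\gamma_i(0)\in B}\zeta_i\Big|\le C\rho A^{d-1}.\tag{3.2}$$

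Indeed, take $\psi:\mathbb R^d\to[0,1]$ continuous, equal to 1 within distance 1 of $B$ and to 0 beyond distance 2. By (3.1), $\varepsilon^d\sum_i\int_0^1\psi(\gamma_i)(\dot\gamma_i-v)\,dt\to0$. A curve starting in $B$ contributes $\zeta_i$. All the other contributing curves start outside $B$ and within distance 3 of it.

*Step 1: random chains.* Fix a large integer $A$ and set

$$r=1/A,\qquad k=A^3,\qquad\ell=A^{5/2},\qquad Z=r\mathbb Z^d\cap[0,A)^d .$$

Let $z_0=0$, and let $z_1,\dots,z_{k-1}$ be independent and uniform in $Z$. We call the family $\{\gamma_i-z_j\}$ *copy $j$*. For each $j\ge1$ and $Q\in\mathcal Q_r$, choose independently and uniformly a matching of maximal size between the curves of copy $j-1$ ending in $Q$ and the curves of copy $j$ starting in $Q$. The matchings link the curves into disjoint chains.

Follow the chain issuing from a uniformly chosen curve of copy 0 that starts in $[0,\ell)^d$. Condition on all choices up to copy $j-1$, and suppose that the chain has reached a curve of that copy ending in $Q$. The cubes $Q+z$, $z\in Z$, tile a cube $B$ of side $A$. A given index $i$ with $\gamma_i(0)\in Q+z$ is the next one with probability $1/(\#Z\,\max\{a,b\})$, where $a$ is the number of curves of copy $j-1$ ending in $Q$ and $b$ is the number of original curves starting in $Q+z$.

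Only finitely many cubes can occur, so $a$ and $b$ equal $(\rho r^d+o(1))\varepsilon^{-d}$ uniformly. Each index with $\gamma_i(0)\in B$ thus has probability $(1+o(1))\varepsilon^d/(\rho A^d)$, and the chain stops with probability $o(1)$.

Let $Y_j$ be the value of $\zeta_i$ at step $j$, with $Y_j=0$ if the chain has stopped. By (3.2), for $j\ge1$ and small $\varepsilon$, the conditional mean of $Y_j$ has norm at most $C/A$. By Doob's inequality, the partial sums of the centred variables exceed $A^2$ in norm with probability at most $4k/A^4=4/A$. Hence, with probability at least $1-5/A$, the chain has length $k$ and all the partial sums of the $Y_j$ are bounded by $CA^2$.

We fix shifts and matchings for which this holds for a fraction at least $1-5/A$ of the chains starting in $[0,\ell)^d$, and we keep only those chains. The $k-1$ jumps along a chain have length at most $\sqrt d/A$ each. The retained curves of copy $j$ therefore lie in $jv+B'$, where

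$$B':=[-CA^2,\ell+CA^2)^d .$$

*Step 2: a periodic motion.* Run the retained curves of copies $0,\dots,k-1$ in succession. Between two copies, Lemma A.1 on the grid $\mathcal Q_r$ brings the end points to the next starting points in time $C_\lambda/A$.

Enlarging $C$ if necessary, both the final configuration and the initial one translated by $kv$ lie in the cube $kv+B'$, whose side is $\ell'=\ell+2CA^2$. Lemma A.1, applied to this single cube, brings the former to the latter in time $C_\lambda\ell'$. The whole cycle lasts a time $P$ with $k\le P\le k+C_\lambda(A^2+\ell')$.

Repeat the cycle forever and rescale space and time by $1/\varepsilon$. For small $\varepsilon$ we obtain a convoy at $x$ with velocity $kv/P$ and density at least

$$(1-6/A)\,\rho\,\frac{\ell^d}{(\ell'+R\varepsilon)^d}.$$

As $A\to\infty$ we have $k/P\to1$ and $\ell/\ell'\to1$. Thus $J\in K(x)$. □

**Theorem 3.8** (Convexity). *For every $x$, the set $K(x)$ is compact and convex.*

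*Proof.* Take two convoys at $x$, with densities $\rho_1,\rho_2$ and velocities $v_1,v_2$, and let $\alpha\in(0,1)$. Since $d\ge2$, there is a unit vector $e$ orthogonal to $v_1-v_2$.

In the first $\varepsilon$-array, keep the curves for which the fractional part of $\gamma(0)\cdot e/\sqrt\varepsilon$ lies in $[\varepsilon^{1/4},\alpha]$. In the second, keep those for which it lies in $[\alpha+\varepsilon^{1/4},1)$. In both, keep only the curves with $|\gamma(0)|\le1/\varepsilon$.

The two families move in parallel lanes at distance at least $\varepsilon^{3/4}-O(\varepsilon)$ from each other. For small $\varepsilon$ their union is thus an $\varepsilon$-motion frozen at $x$. It satisfies (3.1) with $J=\alpha\rho_1(1,v_1)+(1-\alpha)\rho_2(1,v_2)$, so $J\in K(x)$. Passing to the closure gives convexity. Compactness follows from Lemma 3.6. □

**Corollary 3.9** (Planar spacing laws). *Let $d=2$ and let $F$ be as in Example 2.3(a). Then*

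$$K(x)=\overline{\operatorname{co}}\Big(\{0\}\cup\Big\{\frac{2}{\sqrt3\,s(v)^2}\,(1,v):v\in V\Big\}\Big).$$

*Proof.* Any finite piece of the triangular lattice of spacing $s(v)$ can translate with velocity $v$. Together with Theorem 3.8, this gives the inclusion $\supseteq$.

Conversely, consider the 1-array of a convoy at a time when the differential inclusion holds. Centre at each agent a disc of radius $s(\dot\xi_i)$. By Proposition 2.1(3), the weights $\vartheta_i:=s(\dot\xi_i)^2/(\Delta(\ell+R)^2)$ have sum at most 1. Hence

$$(\ell+R)^{-2}\sum_i(1,\dot\xi_i)=\sum_i\vartheta_i\,\frac{\Delta}{s(\dot\xi_i)^2}\,(1,\dot\xi_i)$$

belongs to the right-hand side. So does its long-time average $\rho(1,v)$. □

For example, suppose that the speed of agent $i$ is at most $g(\Delta\varepsilon^2/d_i^2)$, where $d_i$ is the distance to its nearest neighbour. Let $g$ be continuous and nonincreasing on $[0,\Delta]$, equal to 1 near 0 and positive on $[0,\Delta)$. Then $K=\{|m|\le\hat f(\rho),\ 0\le\rho\le\Delta\}$, where $\hat f$ is the concave envelope of $\rho g(\rho)$.

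## 4. The macroscopic problem

In this section $\rho_0\ge0$ vanishes outside $D$ and $\|\rho_0\|_\infty<\Delta$. We put $M_0:=\int\rho_0$.

**Definition 4.1** (Evacuations). An *evacuation* of $\rho_0$ is a measurable field $J=(\rho,m)$ on $(0,+\infty)\times\mathbb R^d$, vanishing for $x\notin D$ and with $J(t,x)\in K(x)$ a.e., such that

$$\iint J\cdot\nabla_{t,x}\varphi+\int\rho_0\,\varphi(0,\cdot)=\int\varphi\,d\nu\qquad\text{for all }\varphi\in C^1_c(\mathbb R^{1+d}),\tag{4.1}$$

for some positive Radon measure $\nu$ on $[0,+\infty)\times S$. Its *remaining mass* is $M(t):=M_0-\nu([0,t]\times S)$, which equals $\int\rho(t,\cdot)$ for a.e. $t$. Taking infima over all evacuations, we set

$$\tau(\rho_0):=\inf\int_0^\infty M(t)\,dt,\qquad\Theta(\rho_0):=\inf\,\inf\{t:M(t)=0\}.$$

An evacuation is *optimal* if it attains $\tau(\rho_0)$.

**Definition 4.2** (Hamiltonian and cuts). We define $\mathscr H(x,p):=\max_{J\in K(x)}(-J\cdot p)\ge0$ and

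$$G_t(\varphi):=\int\rho_0\,\varphi(0,\cdot)-\int_0^t\!\!\int_D\mathscr H(x,\nabla_{t,x}\varphi),$$

$$E(t):=\sup\big\{G_t(\varphi):\varphi\in C^1(\mathbb R^{1+d};[0,1]),\ \varphi=0\text{ on }[0,t]\times S\big\}.$$

One may think of $\varphi$ as the characteristic function of a moving region which avoids $S$. Then $G_t(\varphi)$ is the mass initially in the region, minus the largest amount that can cross its boundary. The function $E$ is nonnegative, nonincreasing in $t$ and nondecreasing in $\rho_0$, and $E(0)=M_0$.

**Lemma 4.3.** *For every evacuation, $M$ is continuous, $M(0)=M_0$ and $M\ge E$. The same holds on $[0,L)$ if (4.1) is required only for test functions supported in $\{t<L\}$.*

*Proof.* Test (4.1) with $\zeta((t-t_0)/h)\phi(x)$, where $\zeta$ and $\phi$ are cut-off functions with $\zeta(0)=1$ and $\phi=1$ on $S$. Letting $h\to0$ gives $\nu(\{t_0\}\times S)\le C\int_D\phi$, which can be made arbitrarily small. This proves the first two assertions.

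Next, let $t>0$ and let $\varphi$ be admissible for $E(t)$. Test (4.1) with $\zeta_h\varphi$, where $\zeta_h$ is a function of time decreasing from 1 to 0 on $[t-h,t]$. The right-hand side vanishes, so $G_t(\varphi)\le\int M|\zeta_h'|$. The last integral tends to $M(t)$. □

**Theorem 4.4** (Simultaneous optimality). *Let $\|\rho_0\|_\infty<\Delta$. Then $E$ vanishes for large $t$, and there is an evacuation with $M\equiv E$. Consequently, an evacuation is optimal if and only if it minimizes $M(t)$ for every $t$, and in this case it also attains $\Theta(\rho_0)$. Moreover, for every $L>\Theta(\rho_0)$,*

$$\tau(\rho_0)=\int_0^\infty E(t)\,dt=\sup\big\{G_L(\varphi):\varphi\in C^1,\ \varphi(t,x)\le t\text{ on }\Sigma_L\big\},\tag{4.2}$$

*where $\Sigma_L:=([0,L]\times S)\cup(\{L\}\times\overline\Omega)$.*

*Proof.* We proceed in three claims.

**Claim 1.** *$E(t)=0$ for large $t$.*

*Proof of Claim 1.* By monotonicity in $\rho_0$ and Lemma 4.3, it suffices to evacuate $a_0\chi_D$ in finite time, where $a_0=\lambda^{-d}\Delta$ and $\lambda>1$.

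Let $(\beta,u)$ be given by Lemma A.2 with $\theta\ge\max T$, and put $\bar u:=\int_0^\infty u\,dt$. This field is bounded, and $\operatorname{div}\bar u=\chi_D-\bar\nu$ for a positive measure $\bar\nu$ on $S$. Fix $a_1\in(0,a_0)$ with $a_1\|\beta\|_\infty\le R^{-d}$, and let $a(t)$ decrease linearly from $a_0$ to $a_1$.

The field $(a\chi_D,-\dot a\,\bar u)$ solves the continuity equation with sink $-\dot a\,\bar\nu\ge0$. By Lemma 3.6(2), it takes values in $K(x)$ if $|\dot a|$ is small. We continue it by $a_1(\beta,u)$, which is admissible by the same lemma. ⋄

**Claim 2.** *For every $L>0$, there is a solution on $[0,L)$ for which $\int_0^LM$ equals the supremum in (4.2).*

*Proof of Claim 2.* Let $Z$ be the set of pairs $(J,\pi)$, where $J\in K(x)$ a.e. on $(0,L)\times D$ and $\pi$ is a positive measure of mass $M_0$ on $\Sigma_L$. By Theorem 3.8, $Z$ is convex and weakly-$*$ compact. For $\varphi\in C^1_b(\mathbb R^{1+d})$ set

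$$\mathcal L(J,\pi;\varphi):=\int(t-\varphi)\,d\pi+\int_0^L\!\!\int_DJ\cdot\nabla_{t,x}\varphi+\int\rho_0\,\varphi(0,\cdot).$$

The supremum over $\varphi$ is finite exactly when (4.1) holds with $\pi$ in place of $\nu$, and then it equals $\int t\,d\pi=\int_0^LM$. The stationary field $(\rho_0,0)$, with $\pi=\delta_L\otimes\rho_0$, is such a pair.

Minimizing pointwise in $J$, we find $\min_Z\mathcal L=G_L\big(\varphi+\min_{\Sigma_L}(t-\varphi)\big)$. The claim follows from Proposition 2.1(4). ⋄

**Claim 3.** *If $\varphi\le t$ on $\Sigma_L$, then $G_L(\varphi)\le\int_0^LE$.*

*Proof of Claim 3.* Let $\zeta$ be smooth and nondecreasing, with $\zeta=0$ on $(-\infty,0]$ and $\zeta=1$ on $[h,+\infty)$. Set $\varphi_s:=\zeta(\varphi-s)$. Then $\int_0^\infty\varphi_s\,ds\ge\varphi-h$ and $\int_0^\infty\zeta'(\varphi-s)\,ds\le1$. Since $\mathscr H$ is nonnegative and positively homogeneous,

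$$G_L(\varphi)\le hM_0+\int_0^\infty G_L(\varphi_s)\,ds .$$

For $s<L$, the function $\varphi_s$ vanishes on $[0,s]\times S$, so $G_L(\varphi_s)\le G_s(\varphi_s)\le E(s)$. For $s\ge L$ it vanishes on $\{L\}\times\overline\Omega$. As $\mathscr H(x,\nabla_{t,x}\varphi_s)\ge-\rho_0\,\partial_t\varphi_s$, this gives $G_L(\varphi_s)\le0$. We conclude by letting $h\to0$. ⋄

By Claim 3 and Lemma 4.3, the solution of Claim 2 has $M=E$ a.e. on $(0,L)$. Since $M$ is continuous and $E$ is monotone, equality holds on all of $[0,L)$. In particular, the supremum in (4.2) equals $\int_0^LE$ for every $L$. For large $L$, Claim 1 allows us to extend this solution by zero, which gives an evacuation with $M\equiv E$. The remaining assertions follow from Lemma 4.3. □

**Remark 4.5.** In (4.2), $\varphi(0,\cdot)$ plays the role of the clock-function of [7]. Without congestion, $K(x)$ would be the cone $\{m\in\rho F(x)\}$ and $\mathscr H$ would take only the values $0$ and $+\infty$. Formally, the supremum would then run over subsolutions of the Hamilton–Jacobi–Bellman equation and give $\int T\rho_0$. With congestion, violations of that equation are allowed at the price $\mathscr H$.

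## 5. The many-agent limit

Let $\varepsilon\to0$ along a sequence. We make the following assumption on the initial data.

$(I)$ The nonempty sets $X_\varepsilon\subseteq\overline\Omega\setminus S$ are $\lambda_0\varepsilon$-separated for some fixed $\lambda_0>1$, and

$$\varepsilon^d\sum_{x\in X_\varepsilon}\delta_x\rightharpoonup\rho_0,\qquad\max_{X_\varepsilon}T\to T_* .$$

The two limits always exist along a subsequence. Necessarily $\rho_0\le\lambda_0^{-d}\Delta$ and $\rho_0=0$ a.e. outside $D$, so Section 4 applies. No other information on the microscopic arrangement is needed.

**Theorem 5.1** (Convergence). *Assume $d\ge2$, $(F_0)$–$(F_3)$, $(G)$ and $(I)$.*

1. *Every sequence of plans from $X_\varepsilon$ has a subsequence along which $\mu^\varepsilon_t\,dt$ converges locally weakly to the density of an evacuation of $\rho_0$, and $\mu_t^\varepsilon(\mathbb R^d)\to M(t)$ locally uniformly.*

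2. *For every optimal evacuation $(\rho,m)$ there are plans from $X_\varepsilon$ such that $\mu^\varepsilon_t\,dt\rightharpoonup\rho$ and*
$$\varepsilon^d\sum_iT_i\to\tau(\rho_0),\qquad\max_iT_i\to\max\{\Theta(\rho_0),T_*\},\qquad\sup_{t\ge0}|\mu^\varepsilon_t(\mathbb R^d)-E(t)|\to0 .$$

3. *These plans are asymptotically optimal for all three criteria:*
$$\tau_\varepsilon\to\tau(\rho_0),\qquad\Theta_\varepsilon\to\max\{\Theta(\rho_0),T_*\},\qquad E_\varepsilon\to E\ \text{ uniformly}.$$

4. *Any plans with $\varepsilon^d\sum_iT_i\to\tau(\rho_0)$ satisfy $\mu^\varepsilon_t(\mathbb R^d)\to E(t)$ uniformly.*

The construction behind (2) is the following, and its proof is given in Appendix A.

**Proposition 5.2** (Recovery). *Assume $(I)$. Let $(\rho,m)$ be an evacuation of $\rho_0$ with $M(\theta)=0$, where $\theta>T_*$, and let $h\in(0,1)$. For all small $\varepsilon$ there is a plan from $X_\varepsilon$ with $\max_iT_i\le\theta+Ch$ and*

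$$\int_0^\infty\!\!\int\psi\,d\mu_t^\varepsilon\,dt\le\iint\psi\rho+Ch\tag{5.1}$$

*for all 1-Lipschitz $\psi:\mathbb R^{1+d}\to[0,1]$. The constant $C$ depends only on the standing data, on $\lambda_0$ and on an upper bound for $\theta$.*

*Proof of Theorem 5.1.* (1) Along a subsequence, the measures

$$\varepsilon^d\sum_{T_i>t}(1,\dot\gamma_i)\,\delta_{\gamma_i(t)}\,dt\qquad\text{and}\qquad\varepsilon^d\sum_{T_i<\infty}\delta_{(T_i,\gamma_i(T_i))}$$

converge locally weakly to some $J$ and $\nu$. They satisfy (4.1), by the chain rule along each curve. Separation implies that $J$ has a bounded density. This density vanishes outside $\overline\Omega\setminus\operatorname{int}S$, hence a.e. outside $D$.

Let $(t_0,x_0)\in(0,+\infty)\times D$ be a Lebesgue point of $J$. For small $h$, the agents within distance $\sqrt h$ of $x_0$ at time $t_0$ do not exit before $t_0+h$. Their rescaled curves $s\mapsto(\gamma_i(t_0+hs)-x_0)/h$ satisfy (1.1) at scale $\varepsilon/h$, with the first argument of $F$ within $2\sqrt h$ of $x_0$.

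Fix $\psi\in C_c([0,1]\times\mathbb R^d)$. For small $h$, the left-hand side of (3.1) for these curves tends, as $\varepsilon\to0$, to

$$\int_0^1\!\!\int\psi(s,y)\,J(t_0+hs,x_0+hy)\,dy\,ds .$$

This tends to $J(t_0,x_0)\iint\psi$ as $h\to0$. A diagonal sequence therefore satisfies the hypotheses of Proposition 3.7, and $J(t_0,x_0)\in K(x_0)$. So $J$ is an evacuation.

The monotone functions $\mu^\varepsilon_t(\mathbb R^d)$ converge to the continuous function $M$ weakly and at $t=0$. Hence they converge locally uniformly.

(2) By Theorem 4.4, Proposition 5.2 applies with $\theta=\max\{\Theta(\rho_0),T_*\}+h$. Let $h\to0$ slowly as $\varepsilon\to0$. By (1) and (5.1), any limit point of $\mu^\varepsilon_t\,dt$ is the density $\tilde\rho\le\rho$ of an evacuation. Its remaining mass is at least $E$, which is the remaining mass of $\rho$. Hence $\tilde\rho=\rho$.

We also have $\limsup\max_iT_i\le\max\{\Theta(\rho_0),T_*\}$. Thus the masses converge uniformly on $[0,+\infty)$, and their integrals converge too. The lower bound for $\max_iT_i$ is proved next.

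(3) For arbitrary plans, (1) and Lemma 4.3 give $\liminf\mu^\varepsilon_t(\mathbb R^d)\ge E(t)$. It follows that $\liminf\varepsilon^d\sum_iT_i\ge\tau(\rho_0)$ and $\liminf\max_iT_i\ge\Theta(\rho_0)$. Moreover, $T_i\ge T(\gamma_i(0))$ by $(F_2)$. Together with (2), this gives the three limits. The last one is uniform by monotonicity.

(4) By Fatou's lemma, every limit in (1) is optimal. It therefore has $M\equiv E$ by Theorem 4.4. Uniformity follows from monotonicity, since $E$ vanishes for large $t$. □

**Remark 5.3.** One cannot take $\lambda_0=1$ in $(I)$. For the spacing law $s(v)=1+|v|$, Gronwall's inequality shows that two agents at distance exactly $\varepsilon$ never move. The term $T_*$ is also needed, since a single remote agent does not affect $\rho_0$.

## A. Technical results

**Lemma A.1** (Rearrangement). *For every $\lambda>1$ there is $C_\lambda\ge1$ with the following property. Let $r\ge C_\lambda\varepsilon$, and let $X,Y$ be finite $\lambda\varepsilon$-separated sets with $\#(X\cap Q)\le\#(Y\cap Q)$ for all $Q\in\mathcal Q_r$. Then $X$ can be moved onto a subset of $Y$ in time $C_\lambda r$, along $\sqrt\lambda\,\varepsilon$-separated curves with speed at most $c_{\sqrt\lambda}$, each of which stays in one cube of $\mathcal Q_r$.*

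By $(F_3)$, these curves form an $\varepsilon$-motion, and also an $\varepsilon$-motion frozen at any point.

*Proof.* We may assume that $\varepsilon=1$ and that the cardinalities agree in each cube. It suffices to find curves of speed at most 1 and duration $O(r)$, and then to slow them down. Constants here depend on $\lambda$ and $d$.

Set $s=\sqrt\lambda$, $\vartheta=\lambda^{-1/4}$ and $\ell_0=4s/(1-\vartheta)$. Divide each $Q$ into $n^d$ *cells* of side $\ell\in[\ell_0,2\ell_0]$. If $C_\lambda$ is large, then $(1-\vartheta)n\ge2$.

*Making room.* If $c(x)$ is the centre of the cube of a grid containing $x$, then $(x-y)\cdot(c(x)-c(y))\ge0$. Hence, contracting every cube towards its centre, with ratio decreasing from 1 to $\vartheta$, multiplies all distances by at least $\vartheta$.

We do this first for the cubes $Q$, which empties their outer layer of cells, and then for the cells. The configuration stays $s$-separated. The agents of each cell now lie in its *core*, the concentric closed cube of side $\vartheta\ell$.

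*Transfers.* The *ring* of a cell is the boundary of the concentric cube of side $\vartheta\ell+2s$. It is connected, because $d\ge2$, and it has distance at least $s$ from the core and from the complement of the cell. We join the rings of two adjacent cells by a segment on the line through their centres.

An agent with largest first coordinate in a core can reach the ring in direction $e_1$ without approaching the other agents of that core. It can then travel to the adjacent ring. By the reverse move, it can take any position in the adjacent core which is $s$-separated from the agents there and has first coordinate at least as large as theirs. Such a transfer takes time $O(1)$. Transfers in disjoint pairs of cells can be simultaneous.

*Standard cells.* Fix an $s$-separated subset of the core with maximal cardinality $q=O(1)$, ordered by nondecreasing first coordinate. A cell is *standard* if its agents occupy an initial segment of this set. The content of any cell can be transferred to an empty adjacent cell so that the latter becomes standard.

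In each row of $Q$ parallel to $e_1$, the last cell is empty. Transfer cell $n-1$ to cell $n$, then cell $n-2$ to cell $n-1$, and so on. In time $O(n)$ all cells are standard. The same can be done for $Y$, and all moves are reversible. It remains to connect two standard configurations with the same number of agents in $Q$.

*Routing.* The pairs (cell, rank) are the vertices of the grid graph $\{1,\dots,n\}^d\times\{1,\dots,q\}$. By Proposition 2.1(2), one set of occupied vertices is carried to the other in $O(n)$ rounds of swaps. Swaps within a cell do not change its number of agents and are ignored.

Split the other swaps of a round into $2d$ groups, according to their direction and parity. Each group redistributes agents within disjoint pairs of adjacent cells, leaving at most $q$ in each cell. Transfers between standard cells achieve this in time $O(1)$. □

**Lemma A.2** (Late departure). *The function $T$ is finite and continuous on $\overline\Omega$. Let $\theta,h>0$ and $U:=\{T\le\theta\}$. There is a bounded field $(\beta,u)$, vanishing outside $[0,\theta+h]\times D$, which solves (4.1) with initial datum $\chi_{U\cap D}$ and a positive sink on $S$. It satisfies $\beta\ge0$ and $u\in\beta F(x)$ a.e., and*

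$$\beta\le1,\quad u=0\qquad\text{a.e. on }\{t+T(x)\le\theta\}.$$

*Proof.* Rescale the field in $(G)$ so that its norm is at most $c_2$. Finiteness of $T$ follows from $(G)$ and the connectedness of $\Omega$. Since $F(\cdot)$ is continuous with compact convex values, its trajectories in $\overline\Omega$ form a compact set. Hence optimal trajectories exist and $T$ is lower semicontinuous.

Let $\gamma$ be optimal for $x_0\in\overline\Omega$, and let $\vartheta\in(0,1)$. For $x\in\overline\Omega$ near $x_0$, set $\gamma_x(t):=\Psi_t(x)$ on $[0,\eta]$ and

$$\gamma_x(\eta+t):=\Psi_\eta(\gamma(\vartheta t))+\Psi_\eta(x)-\Psi_\eta(x_0),\qquad0\le t\le T(x_0)/\vartheta .$$

By $(F_0)$ and $(F_3)$, there is $\delta>0$ with $\vartheta F(y)+B_\delta\subseteq F(y')$ whenever $|y-y'|\le\delta$. Take $\eta$ small, and then $x$ in a small neighbourhood of $x_0$. By $(G)$, $\gamma_x$ is then a trajectory of $F$ in $\overline\Omega$ ending in $S$. The maps $x\mapsto\gamma_x(t)$ are uniformly bi-Lipschitz, and the duration can be made at most $T(x_0)+h/3$. In particular, $T$ is upper semicontinuous.

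Shrink the neighbourhood so that $T>T(x_0)-h/3$ on it. Cover the compact set $U$ by finitely many such neighbourhoods, with centres $x_j\in U$, and make them disjoint. A point $x$ of the $j$-th piece waits until time $\theta-T(x_j)+h/2$ and then follows $\gamma_x$ until it first hits $S$.

Let $(\beta,u)$ be the density and flux of these curves, weighted by Lebesgue measure on $U\cap D$. They are bounded by the bi-Lipschitz property, and $u\in\beta F(x)$ by convexity. All the curves arrive before time $\theta+h$. Finally, the quantity $t+T$ exceeds $\theta$ at departure, and by dynamic programming it is nondecreasing along trajectories. So only waiting mass is present in $\{t+T\le\theta\}$. □

**Lemma A.3** (Support). *An evacuation with $M(\theta)=0$ vanishes a.e. on $\{t+T(x)>\theta\}$.*

*Proof.* The measures $\rho(t,\cdot)+\nu([0,t]\times\cdot)$ have constant mass. They solve the homogeneous continuity equation with velocity $m/\rho$ on $D$ and $0$ on $S$. By Proposition 2.1(1), they are superpositions of trajectories of $F$ in $\overline\Omega$ which lie in $S$ at time $\theta$. Along these, $T(\gamma(t))\le\theta-t$ for $t\le\theta$. □

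**Lemma A.4** (Room gained by slowing down). *Given $\bar\rho<\Delta$ and $\vartheta\in(0,1)$, there is $\delta>0$ with the following property. If $\rho(1,v)\in K(x)$ and $0<\rho\le\bar\rho$, then $\rho'(1,w)\in K(y)$ whenever*

$$|y-x|\le\delta,\qquad|w-\vartheta v|\le\delta,\qquad0\le\rho'\le(1+\delta)\rho .$$

*Proof.* Fix $\rho_1\in(\bar\rho,\Delta)$. By Lemma 3.6(2), there is $c>0$ such that $\rho_1(1,z)\in K(x)$ for all $x$ and all $|z|\le c$. By convexity, $\rho_2(1,\vartheta v+(1-\vartheta)z)\in K(x)$, where

$$\frac1{\rho_2}=\frac\vartheta\rho+\frac{1-\vartheta}{\rho_1}\le\frac q\rho,\qquad q:=\vartheta+(1-\vartheta)\frac{\bar\rho}{\rho_1}<1 .$$

Choose $\lambda>1$ and then $\delta\in(0,c_\lambda]$ such that $(1+\delta)\lambda^dq\le1$ and $\lambda\delta+\lambda-1\le(1-\vartheta)c$. Then $\lambda w=\vartheta v+(1-\vartheta)z$ for some $|z|\le c$. Lemma 3.6(3) gives $\lambda^{-d}\rho_2(1,w)\in K(y)$, and $\lambda^{-d}\rho_2\ge(1+\delta)\rho$. □

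*Proof of Proposition 5.2.* The parameters are chosen in the order in which they appear, and $\varepsilon$ is chosen last.

*Step 1: room for every agent.* Let $U$ and $(\beta,u)$ be as in Lemma A.2, and fix $\rho_*\in(\|\rho_0\|_\infty,\Delta)$. For $0<\alpha\le h$ with $\alpha\Delta\|\beta\|_\infty\le R^{-d}/2$, set

$$J^1:=(1-\alpha)(\rho,m)+\alpha\rho_*(\beta,u).$$

On $\{t+T\le\theta\}$, this is a convex combination of elements of $K(x)$, with density at most $(1-\alpha)\Delta+\alpha\rho_*$. Elsewhere the first term vanishes by Lemma A.3, and the second belongs to $K(x)$ by Lemma 3.6(2). Hence $J^1$ is an evacuation of

$$\rho_0^1:=(1-\alpha)\rho_0+\alpha\rho_*\chi_{U\cap D},$$

and both its density and $\rho^1_0$ are bounded by a constant smaller than $\Delta$. Since $\theta>T_*$, the density $\rho_0$ vanishes outside $U$. Thus $\rho^1_0\ge\rho_0$, with strict inequality a.e. on $U\cap D$.

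*Step 2: smoothing.* Put $\vartheta=1/(1+h)$. *Slowing* a field $(\rho,m)$ means replacing it by $(\rho,\vartheta m)(\vartheta t,x)$. Slow $J^1$ and push it forward by $\Psi_\eta$. This divides densities by $\det\nabla\Psi_\eta$ and multiplies velocities by $\nabla\Psi_\eta$. Call the result $J^2$, and extend it to $t<0$ by $(\Psi_\eta\sharp\rho_0^1,0)$.

By Lemma A.4, for small $\eta\le h$ we have $J^2(t,x)\in K(y)$ for all $y$ within a fixed positive distance of $x$, and the density of $J^2$ is at most some $\bar\rho<\Delta$. We also require that $\Psi_s$ multiplies distances by at least $\lambda_0^{-1/2}$ for $0\le s\le2\eta$.

Let $\delta\le h$ be given by Lemma A.4 for $\bar\rho$ and $\vartheta$. Fix $\lambda\in(1,\sqrt{\lambda_0}]$ with $\lambda^{3d}<1+\delta$, so that also $\lambda-1\le\delta/2$. Fix $r_0$ with $C_\lambda r_0\le h$, so small that the cubes of $\mathcal Q_{r_0}$ meeting $\Psi_\eta(\overline\Omega)$ lie in $\Omega$.

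Convolve $J^2$ with a smooth probability kernel supported in $[0,\sigma]\times B_\sigma$, and slow the result again. Call this field $(\hat\rho,\hat m)$, and put $v:=\hat m/\hat\rho$ on $\{\hat\rho>0\}$. For small $\sigma\le h$, the following properties hold for $t\ge0$.

(a) The field is smooth and supported in $[0,L]\times\Omega'$, where $L\le\theta+Ch$ and $\Omega'\subseteq\Omega$ is compact. It satisfies $\partial_t\hat\rho+\operatorname{div}\hat m=0$ for $x$ outside a compact set $S'\subseteq\operatorname{int}S$.

(b) If $\hat\rho(t,x)>0$ and $|w-v(t,x)|\le\delta$, then $(1+\delta)\hat\rho(t,x)(1,w)\in K(x)$.

(c) For every $\psi$ as in (5.1), $\iint\psi\hat\rho\le\iint\psi\rho+Ch$.

(d) For every $Q\in\mathcal Q_{r_0}$ meeting the open set $O:=\Psi_\eta(\{T<\theta\}\cap D)\setminus S$,
$$\int_{Q\setminus S}\hat\rho(0,\cdot)>\int_{Q\setminus S}\Psi_\eta\sharp\rho_0 .$$

Property (a) follows from $(G)$. For (b), the convolution takes values in $K(x)$ by convexity, and Lemma A.4 applies. For (c), each operation displaces the space-time measure by at most $Ch$ and adds mass at most $Ch$. The finitely many inequalities in (d) hold for $\Psi_\eta\sharp\rho_0^1$ by Step 1, and $\hat\rho(0,\cdot)$ tends to this function in $L^1$ as $\sigma\to0$.

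*Step 3: a compact set of trajectories.* Choose $\kappa>0$ smaller than both $\operatorname{dist}(\Omega',\mathbb R^d\setminus\Omega)$ and $\frac12\operatorname{dist}(S',\mathbb R^d\setminus S)$. Put $S'':=S'+B_\kappa$.

For $x$ with $\hat\rho(0,x)>0$, let $\Phi_t(x)$, $t<t^*(x)\le L$, be the maximal integral curve of $v$. Since $|v|\le1$, we have $\hat\rho(t,\Phi_t(x))\to0$ as $t\to t^*(x)$. We call $x$ *good* if this curve enters $S''$. The good points form an open set.

On the set $B$ of the remaining points, (a) gives $\hat\rho(t,\Phi_t)\det\nabla\Phi_t=\hat\rho(0,\cdot)$. Changing variables,

$$\int_B\hat\rho(0,x)\int_0^{t^*(x)}\Big|\frac d{dt}\log\hat\rho(t,\Phi_t(x))\Big|\,dt\,dx\le\iint\big(|\partial_t\hat\rho|+|\nabla\hat\rho|\big)<+\infty .$$

The inner integral is always infinite, so $B$ is negligible. We can therefore choose an open set $W$, relatively compact in the good set, such that (d) remains true with $\hat\rho(0,\cdot)\chi_W$ in place of $\hat\rho(0,\cdot)$.

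The trajectories from $\overline W$, followed as long as they have not entered $S''$, sweep out a compact subset of $\{\hat\rho>0\}$. This follows from continuous dependence, since the entry time into an open set is upper semicontinuous. The field $v$ is Lipschitz on this compact set.

For a time step $H<\min\{\kappa,h\}$, let $t_k=kH$ and let $\Phi^k$ be the flow from $t_k$ to $t_{k+1}$. Define the open sets

$$W_0:=W\setminus S,\qquad W_{k+1}:=\Phi^k(W_k)\setminus S .$$

A trajectory outside $S$ at time $t_k$ cannot enter $S''$ by time $t_{k+1}$. Hence $\Phi^k$ is defined on $W_k$, we have $W_k=\emptyset$ for $t_k\ge L$, and

$$\Phi^k\sharp\big(\hat\rho(t_k,\cdot)\chi_{W_k}\big)=\hat\rho(t_{k+1},\cdot)\chi_{\Phi^k(W_k)} .\tag{A.1}$$

By Gronwall's inequality, $w_k:=(\Phi^k-\mathrm{Id})/H$ is $\Lambda$-Lipschitz on $W_k$ and satisfies $|w_k-v(t_k,\cdot)|\le\Lambda H$, with $\Lambda$ independent of $k$ and $H$. We fix $H$ so small that

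$$\sqrt d\,(\Lambda+1)H\le(1-\lambda^{-1})/8,\qquad2H\le c_\lambda,$$

and that $H\sum_k\int\psi(t_k,\cdot)\hat\rho(t_k,\cdot)\le\iint\psi\hat\rho+h$ for all $\psi$ as in (5.1). Then we fix $r$ with $(L/H+1)C_\lambda r\le h$ and $\sqrt d\,r<\kappa$, and numbers $1=q_0<q_1<\dots\le\lambda^d$.

*Step 4: the stages.* Let $\ell>0$ with $\sqrt d\,\ell\le H$. Consider a cube $Q\in\mathcal Q_\ell$ with $\overline Q\subseteq W_k$ and centre $x_Q$. Since $|\lambda w_k(x_Q)-v(t_k,x_Q)|\le\delta$, property (b) provides a convoy at $x_Q$ with density $q_k\lambda^{2d}\hat\rho(t_k,x_Q)$ and velocity within $\ell$ of $\lambda w_k(x_Q)$.

Dilate its $\varepsilon$-array by $\lambda$. The result has density $q_k\lambda^d\hat\rho(t_k,x_Q)$ and velocity within $\ell$ of $w_k(x_Q)$. Keep the curves starting in the concentric cube $Q'$ of side $\ell/\lambda$, and restrict them to $[0,H]$. *Stage $k$* is the union of these families over $Q$.

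We check that, for small $\varepsilon$, each stage is a $\lambda\varepsilon$-separated $\varepsilon$-motion in $\Omega$. Let $Q''$ be the closed concentric cube of side $(1+\lambda^{-1})\ell/2$. Let $p$ be the position at time $s\le H$ of a curve starting at $y\in Q'$. For $x\in Q''$,

$$|p-sw_k(x)-y|\le\sqrt d\,(\Lambda+1)H\ell+O(\varepsilon)\le(1-\lambda^{-1})\ell/4 .$$

So $x\mapsto p-sw_k(x)$ is a contraction of $Q''$ into itself, and $p=x+sw_k(x)$ for some $x\in Q''$.

Since $\Lambda H\le1/2$, curves from different cubes stay at distance at least $(1-\lambda^{-1})\ell/4\ge\lambda R\varepsilon$. Each curve stays within $c_\lambda$ of $x_Q$, so Remark 3.2 gives (1.1). It also stays within $\kappa$ of $\Omega'$, hence in $\Omega$. Taking $s=H$, we see that all the curves of stage $k$ end in $\Phi^k(W_k)$.

Let $Y_k$ be the set of starting points of stage $k$. As $\varepsilon\to0$ and then $\ell\to0$, its empirical measure converges weakly to $q_k\hat\rho(t_k,\cdot)\chi_{W_k}$. The empirical measure of the end points converges to $q_k$ times the measure in (A.1).

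The end points outside $S$ lie in $W_{k+1}$. For every $P\in\mathcal Q_r$ meeting $W_{k+1}$ we have

$$q_k\int_{P\cap W_{k+1}}\hat\rho(t_{k+1},\cdot)<q_{k+1}\int_{P\cap W_{k+1}}\hat\rho(t_{k+1},\cdot).$$

There are finitely many such pairs $(k,P)$, and $\partial S$ is negligible. For $\ell$ small and then $\varepsilon$ small, every $P\in\mathcal Q_r$ therefore contains at least as many points of $Y_{k+1}$ as end points of stage $k$ outside $S$.

*Step 5: the plan.* Each agent is removed as soon as it touches $S$. First, the agents move from $x$ to $\Psi_{\eta+\varepsilon}(x)$ along the flow, at a common rate giving speeds at most $c_{\sqrt{\lambda_0}}$. This is an $\varepsilon$-motion, it is $\lambda\varepsilon$-separated, and it takes time at most $Ch$.

For small $\varepsilon$ the survivors lie in $O$, because $T_*<\theta$ and $T$ is continuous. Their mass in $Q\in\mathcal Q_{r_0}$ is at most $\int_{Q\setminus S}\Psi_\eta\sharp\rho_0+o(1)$. By (d) and the choice of $W$, for $\ell$ small and then $\varepsilon$ small, Lemma A.1 moves them into $Y_0$ in time at most $h$.

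The agents then follow their curves in stage 0. The survivors are moved into $Y_1$ by Lemma A.1 on the grid $\mathcal Q_r$, they follow stage 1, and so on. All the cubes used for these rearrangements lie in $\Omega$. The total time spent outside the stages is at most $Ch$. Since $W_k=\emptyset$ for $t_k\ge L$, every agent has exited by time $\theta+Ch$.

Finally, stage $k$ begins within $Ch$ of $t_k$, and during it each agent stays within $H$ of its own point of $Y_k$. Hence, again for $\ell$ small and then $\varepsilon$ small, uniformly in $\psi$,

$$\int_0^\infty\!\!\int\psi\,d\mu_t^\varepsilon\,dt\le H\sum_k\varepsilon^d\sum_{y\in Y_k}\psi(t_k,y)+Ch\le\lambda^dH\sum_k\int\psi(t_k,\cdot)\hat\rho(t_k,\cdot)+Ch .$$

Since $\lambda^d\le1+h$, the choice of $H$ and property (c) give (5.1). □
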